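\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newcommand{\lin}{\sqsubseteq}
\newcommand{\tin}{\trianglelefteq}
\newcommand{\Sym}{\mathfrak{S}}
\newcommand{\dep}[2]{{=}(#1,#2)}

\begin{document}
\title{Axiomatizing local approximate inclusion\\ in all arities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Axiomatizing local approximate inclusion in all arities}
\institute{}
\maketitle

\begin{abstract}
We study approximate inclusion dependencies whose error is measured locally, as a fraction of the distinct values on the left-hand side. Both transitivity and projection fail for them. We solve their implication problem in all arities, for finite teams, finite assumption sets, rational approximations and sides without repeated variables. We give a complete proof system made of two standard rules and one rule scheme based on network flows, and show that rules with boundedly many premises cannot suffice. Implication is coNEXPTIME-complete with approximations written in binary, but is in PTIME for each fixed arity of the conclusion, whatever the arities of the assumptions. The proofs rest on a theorem that lets us prescribe the overlaps between the projections of a team independently in each arity. For unary atoms, completeness and the PTIME bound extend to functional dependencies with nonempty left-hand sides. We also give a local variant for which transitivity is sound.
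\end{abstract}

\section{Introduction}

References between the columns of a real database are seldom all valid. A common way to report this is to give the fraction of the distinct values of $x$ that do not occur as values of $y$. This error measure is used in the discovery of approximate, or partial, inclusion dependencies \cite{lopes,demarchi}. We determine which bounds on it follow from which others.

We work in team semantics \cite{hodges,vaananen2007}, in which a table is a set of assignments and inclusion dependencies appear as inclusion atoms \cite{galliani}. Continuing the study of approximate atoms begun in \cite{vaananen2017}, H\"aggblom \cite{haggblom} bounds the number of missing values either by a constant or by a fraction of the size of the team. For the latter, the \emph{ratio} atoms, she proves completeness in the unary case. Ratio atoms are not local, since their truth depends on columns that they do not mention. As one way to get beyond unary atoms, she suggests a local definition, such as the one above. She observes that transitivity then fails, and leaves the choice of a suitable definition open. The same obstacle is noted for approximate dependence atoms in \cite{frohlich}.

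To see the difference, take a team of $1000$ orders placed by $20$ customers, of whom $5$ have no account. The ratio error of $\mathit{CUSTOMER}\subseteq\mathit{ACCOUNT}$ is $\frac1{200}$, and it tends to $0$ as the same customers place more orders. The local error remains $\frac14$. We write $x\lin_p y$ for the statement that the local error is at most $p$, and call it a \emph{local approximate inclusion atom}.

We give a complete proof system for these atoms with no arity restriction. Teams and assumption sets are finite, approximations are rational, and no variable is repeated within a side, all as in \cite{haggblom}. For usual inclusion atoms, a derivation is a path \cite{casanova}. Here it is a family of flows with common capacities. For each fixed arity of the conclusion, the best implied approximation can be computed in polynomial time. In general the problem is coNEXPTIME-complete, whereas it is PSPACE-complete for usual inclusion atoms \cite{casanova}.

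The main difficulty is to build counterexample teams. The projections of a team overlap, so the errors of atoms with different arities appear to constrain each other. We prove that the nonempty regions of the Venn diagrams of the projections can be given arbitrary positive rational proportions, in all arities at once, subject only to permutation symmetry. It follows that an assumption with a positive approximation is irrelevant to every conclusion of another arity.

We add two further results. The axiomatization and polynomial-time algorithm of \cite{ckv} for functional and unary inclusion dependencies extend to unary local atoms, provided that the functional dependencies have nonempty left-hand sides. Moreover, a different local normalization restores transitivity. For it, simple rules are complete in every arity when all sequences follow a fixed order of the variables.

The closest other work concerns probabilities. A unary local atom is a lower bound on a conditional probability between two basic events. With both upper and lower bounds, deduction is NP-hard in general and polynomial on trees \cite{lukasiewicz}. Linear programming over Venn regions goes back to \cite{hailperin}, and our use of duality follows the treatment of association rules in \cite{atserias}. We also use the standard level-set extension of cut functions \cite{lovasz}; submodularity is applied to probability bounds in \cite{natarajan}. In these works the events need not be projections of one relation, so neither the realization problem nor permutations of variables arise.

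\section{Preliminaries}

A team $T$ is a finite set of assignments $s\colon V\to M$, where $V$ is a finite set containing all variables under consideration and $M$ is a finite set of values. For $1\le j\le|V|$, let $W_j$ be the set of sequences of $j$ distinct variables. For $w\in W_j$, put $T[w]=\{s(w)\mid s\in T\}$. The inclusion atom $x\subseteq y$, with $x,y\in W_j$, has arity $j$ and holds in $T$ if $T[x]\subseteq T[y]$. We write $\Sigma\models\sigma$ if every team satisfying all atoms of $\Sigma$ satisfies $\sigma$. Numbers in an input are written in binary, and $[n]=\{1,\dots,n\}$.

The symmetric group $\Sym_j$ acts on $j$-tuples of variables or values from the right, by $a\pi=a_{\pi(1)}\dots a_{\pi(j)}$. We extend this notation to sets of tuples and sets of permutations. In particular, $T[w\pi]=T[w]\pi$.

The \emph{disjoint union} of teams is their union after renaming values so that no two of the teams share a value. The numbers $|T[u]|$ and $|T[u]\setminus T[v]|$ are additive under disjoint unions. An assignment is \emph{constant} if it gives all variables the same value.

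\section{Proportions in teams}

For a $j$-tuple $a$ of values, let $C_T(a)=\{w\in W_j\mid a\in T[w]\}$. The nonempty sets of this form are the \emph{$j$-cells} of $T$. They name the nonempty regions in the Venn diagram of the $j$-ary projections. For a cell $C$, let $n_T(C)$ be the number of tuples $a$ with $C_T(a)=C$. Since $C_T(a\pi)=C_T(a)\pi$, we have $n_T(C\pi)=n_T(C)$.

We show that, once the cells are given, this symmetry is the only constraint on their proportions within each arity. We first prescribe only the sizes of projections.

\begin{lemma}\label{lem:sizes}
Let $A$ be a finite nonempty set, with a positive rational $\omega(S)$ for each nonempty $S\subseteq A$. There are positive integers $N_1,\dots,N_{|A|}$ and a finite set $\Theta$ of functions on $A$ whose members have exactly $N_{|S|}\,\omega(S)$ distinct restrictions to each nonempty $S\subseteq A$.
\end{lemma}

\begin{proof}
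Let $R$ and $S$ range over the nonempty subsets of $A$. For positive integers $K$ and $m$, consider the square linear system
\begin{equation}\label{eq:system}
\sum_R t_R\,m^{-|R\setminus S|}=K^{|S|}\omega(S)\qquad\text{for all }S.
\end{equation}
As $m\to\infty$, it tends to the system $\sum_{R\subseteq S}t_R=K^{|S|}\omega(S)$. By M\"obius inversion, this has the unique solution
\[
t_S=\sum_{R\subseteq S}(-1)^{|S\setminus R|}K^{|R|}\omega(R).
\]
Each $t_S$ is a polynomial in $K$ with leading coefficient $\omega(S)>0$. Fix $K$ so that all are positive. Matrix inversion is continuous, so for some large $m$ the system \eqref{eq:system} also has a unique solution $(t_R)$, which is positive and rational. Choose a positive integer $L$ such that all $k_R:=L\,t_R\,m^{-|R|}$ are integers.

Let $\Theta_R$ consist of the functions $A\to[m]$ that equal $1$ outside $R$. They have $m^{|R\cap S|}$ restrictions to $S$. Let $\Theta$ consist of $k_R$ copies of each $\Theta_R$, with different copies using disjoint sets of values. The number of restrictions to $S$ is then $\sum_R k_Rm^{|R\cap S|}=LK^{|S|}\omega(S)$, so we can take $N_j=LK^j$.
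\qed\end{proof}

\begin{theorem}[Realization]\label{thm:real}
Let $T$ be a nonempty team. Let $\mu$ assign a positive rational to every cell of $T$, of every arity, so that $\mu(C\pi)=\mu(C)$. Then there are a team $T'$ with the same cells as $T$ and positive integers $N_1,\dots,N_{|V|}$ such that $n_{T'}(C)=N_j\,\mu(C)$ for all $j$ and all $j$-cells $C$.
\end{theorem}

\begin{proof}
First replace $T$ by the team of all assignments $v\mapsto(s(v),\iota(v))$, where $s\in T$ and $\iota$ is a permutation of $V$. Its projection to $w\in W_j$ consists of all tuples $(a_1,v_1)\dots(a_j,v_j)$ with $a\in T[w]$ and $v_1\dots v_j\in W_j$. It therefore has the same cells as $T$. So we may assume that all assignments of $T$ are injective, and hence that tuples in projections have distinct entries.

Let $A$ be the set of values occurring in $T$. For nonempty $S\subseteq A$, put $\omega(S)=\mu(C)/n_T(C)$ if some enumeration $a$ of $S$ lies in a projection and $C=C_T(a)$. Otherwise put $\omega(S)=1$. By the symmetry of $\mu$ and $n_T$, the choice of enumeration does not matter. Take $\Theta$ and $N_j$ from Lemma~\ref{lem:sizes}, write $\hat\theta(b)=(b,\theta(b))$ for $b\in A$, and define
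\[
T'=\{\hat\theta\circ s\mid\theta\in\Theta,\ s\in T\}.
\]
Then $T'[w]=\{\hat\theta(a)\mid\theta\in\Theta,\ a\in T[w]\}$. Since $a$ can be read off from $\hat\theta(a)$, we get $C_{T'}(\hat\theta(a))=C_T(a)$. Thus the cells are unchanged. For a $j$-cell $C$, each of the $n_T(C)$ tuples with cell $C$ gives rise to $N_j\,\mu(C)/n_T(C)$ tuples in $T'$, and different tuples give rise to disjoint sets. Hence $n_{T'}(C)=N_j\,\mu(C)$.
\qed\end{proof}

\section{Local approximate inclusion}

\begin{definition}
For $x,y\in W_l$ and $p\in[0,1]\cap\mathbb Q$, let $T\models x\lin_p y$ if and only if $|T[x]\setminus T[y]|\le p\,|T[x]|$.
\end{definition}

This is the first local definition suggested in \cite[Section~5]{haggblom}, where the left side is misprinted as $|T[x]|$. An atom with approximation $0$ is a usual inclusion atom, and we call it \emph{exact}.

Our main rule replaces transitivity. Fix a conclusion $x\lin_p y$ of arity $l$ and a finite set $E$ of $l$-ary atoms. View each $e\in E$, written $u_e\lin_{q_e}v_e$, as an edge from $u_e$ to $v_e$. Given rational \emph{capacities} $\kappa_e\ge0$, a \emph{flow} is a family $\phi$ of rationals with $0\le\phi_e\le\kappa_e$. Its \emph{balance} at $w\in W_l$ is
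\[
b_\phi(w)=\sum_{e:\,u_e=w}(\phi_e-q_e\kappa_e)-\sum_{e:\,v_e=w}\phi_e+
\begin{cases}p&\text{if }w\in x\Sym_l,\\0&\text{otherwise.}\end{cases}
\]
A \emph{pattern} is a possibly empty set $P\subseteq\Sym_l$ with $xP\cap yP=\emptyset$. The flow $\phi$ \emph{covers} $P$ if
\begin{equation}\label{eq:cover}
\sum_{w\in xP}b_\phi(w)+\sum_{w\notin xP\cup yP}\min\{0,b_\phi(w)\}\ \ge\ |P|.
\end{equation}
A \emph{certificate} for $x\lin_p y$ from $E$ consists of one choice of capacities and, for each pattern, a flow that covers it. Checking a certificate only requires evaluating these inequalities.

\begin{definition}
The rules for local approximate inclusion atoms are $L1$--$L3$.
\begin{enumerate}[align=left]
\item[$(L1)$] If $x\lin_p y$, then $x\pi\lin_p y\pi$, for any $\pi\in\Sym_{|x|}$.
\item[$(L2)$] If $xu\lin_0 yv$ and $|x|=|y|$, then $x\lin_0 y$.
\item[$(L3)$] If all atoms of $E$ hold, then $x\lin_p y$, given a certificate for it from $E$.
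\end{enumerate}
\end{definition}

The axioms $x\lin_0x$ and $x\lin_1y$ are instances of $L3$ with $E=\emptyset$. Table~\ref{tab:example} shows another instance, which recovers a case of the quantified syllogism of \cite{dubois}.

\begin{table}[t]
\centering
\caption{Left: a certificate for the unary atom $x\lin_{1/2}y$. The balances at $x,z,y$ are $0,0,0$ for the first flow and $1,0,-1$ for the second. Right: a team showing that $\frac12$ is optimal.}\label{tab:example}
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccc}
\toprule
premise&capacity&flow for $\emptyset$&flow for $\{\mathrm{id}\}$\\
\midrule
$x\lin_{1/4}z$&$2/3$&$0$&$2/3$\\
$z\lin_{1/4}x$&$1/3$&$1/3$&$0$\\
$z\lin_{1/4}y$&$1$&$0$&$1$\\
\bottomrule
\end{tabular}\qquad
\begin{tabular}{cccc}
\toprule
&$x$&$z$&$y$\\
\midrule
$s_1$&1&2&3\\
$s_2$&2&3&4\\
$s_3$&3&4&5\\
$s_4$&4&5&5\\
\bottomrule
\end{tabular}
\end{table}

Permutations enter $L3$ because $|T[x]|=|T[x\pi]|$. For example, $x_1x_2x_3\lin_p x_2x_3x_1$ implies its converse with the same $p$.\footnote{The same holds for the quantity atoms of \cite{haggblom}, whose rules yield the converse only with the approximation doubled. Theorem~1 of that preprint therefore needs a further restriction. We do not use it.}

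Two observations about certificates are used below. For $c\in[0,1]^{W_l}$, let
\[
g(c)=p\sum_{\pi\in\Sym_l}c(x\pi)+\sum_{e\in E}\kappa_e\bigl(\max\{0,c(u_e)-c(v_e)\}-q_e\,c(u_e)\bigr).
\]
First, the coefficient of $\phi_e$ in $b_\phi\cdot c:=\sum_wb_\phi(w)c(w)$ is $c(u_e)-c(v_e)$, and so $g(c)=\max_\phi b_\phi\cdot c$. Second, let $Q_P$ be the set of $c\in[0,1]^{W_l}$ that are $1$ on $xP$ and $0$ on $yP$. The left side of \eqref{eq:cover} equals $\min_{c\in Q_P}b_\phi\cdot c$. For $c\in\{0,1\}^{W_l}$, we write $P(c)$ for the pattern $\{\pi\mid c(x\pi)=1,\ c(y\pi)=0\}$.

\begin{lemma}[Soundness]\label{lem:sound}
The rules $L1$--$L3$ are sound.
\end{lemma}

\begin{proof}
Rule $L1$ is sound since $T[w\pi]=T[w]\pi$, and $L2$ is the usual projection rule. For $L3$, let $T\models E$. Given $a\in M^l$, let $c$ be the indicator function of $C_T(a)$ and let $\phi$ cover $P(c)$. Since $c\in Q_{P(c)}$, we have $|P(c)|\le b_\phi\cdot c\le g(c)$. Summing over $a$ gives
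\[
l!\,|T[x]\setminus T[y]|\le l!\,p\,|T[x]|+\sum_{e\in E}\kappa_e\bigl(|T[u_e]\setminus T[v_e]|-q_e|T[u_e]|\bigr).
\]
No term of the last sum is positive, so $T\models x\lin_p y$.
\qed\end{proof}

Towards completeness, we reduce implication to a single arity. For a finite set $\Sigma$ of atoms, let $\Sigma_l$ be the set of $l$-ary atoms derivable from it by $L1$ and $L2$. It consists of the permutations of the $l$-ary atoms of $\Sigma$, together with the atoms $u_{i_1}\dots u_{i_l}\lin_0v_{i_1}\dots v_{i_l}$ for $u\lin_0v$ in $\Sigma$ and distinct indices $i_1,\dots,i_l$.

An \emph{$l$-diagram} $D$ is a finite set $\Omega$ with a right action of $\Sym_l$, together with sets $D[w]\subseteq\Omega$ for $w\in W_l$ such that $D[w\pi]=D[w]\pi$. Satisfaction of $l$-ary atoms and the sets $C_D(a)$ are defined as for teams. Every team gives an $l$-diagram on $M^l$.

For a $j$-ary atom $\tau=(u\lin_qv)$ and a set $C\subseteq W_j$ with indicator function $c$, put
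\[
f_\tau(C)=\sum_{\pi\in\Sym_j}c(u\pi)\bigl(1-c(v\pi)-q\bigr).
\]
In a $j$-diagram, $\sum_af_\tau(C_D(a))=j!\,(|D[u]\setminus D[v]|-q|D[u]|)$. Thus $f_\tau$ has the following properties.
\begin{enumerate}[label=(F\arabic*),align=left]
\item $D\models\tau$ if and only if $\sum_{a\in\Omega}f_\tau(C_D(a))\le0$.
\item $f_\tau(C\pi)=f_\tau(C)$, $f_\tau(\emptyset)=0$ and $f_\tau(W_j)=-j!\,q$.
\item If $\tau$ is exact, then $f_\tau(C)$ is the number of $\pi$ with $u\pi\in C$ and $v\pi\notin C$.
\end{enumerate}

\begin{theorem}[Separation of arities]\label{thm:sep}
Let $\Sigma\cup\{\sigma\}$ be a finite set of local approximate inclusion atoms, with $\sigma$ of arity $l$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},align=left]
\item $\Sigma\models\sigma$.
\item Every $l$-diagram that satisfies $\Sigma_l$ satisfies $\sigma$.
\item There are rationals $\lambda_\tau\ge0$ with $f_\sigma(C)\le\sum_{\tau\in\Sigma_l}\lambda_\tau f_\tau(C)$ for all $C\subseteq W_l$.
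\end{enumerate}
\end{theorem}

\begin{proof}
By (F1), (iii) implies (ii). Since $\Sigma\models\Sigma_l$, (ii) implies (i). Suppose that (iii) fails. We construct a counterexample team. By Farkas' lemma, there are rationals $\mu(C)\ge0$ for $C\subseteq W_l$ such that
\begin{equation}\label{eq:primal}
\sum_C\mu(C)f_\sigma(C)>0,\qquad\sum_C\mu(C)f_\tau(C)\le0\quad\text{for all }\tau\in\Sigma_l.
\end{equation}
Call $C\subseteq W_l$ \emph{closed} if $u\in C$ implies $v\in C$ for each $u\lin_0v$ in $\Sigma_l$. By (F3), the inequalities for exact $\tau$ say precisely that $\mu$ is supported on closed sets.

We adjust $\mu$ while preserving \eqref{eq:primal}. By (F2), we may put $\mu(\emptyset)=0$ and average $\mu$ over $\Sym_l$. Next we add a small positive rational to $\mu(W_l)$, which makes the inequalities for all non-exact $\tau$ strict. Finally we add a sufficiently small positive rational, the same for each, to the weights of all nonempty closed sets. Now $\mu$ is symmetric, and it is positive exactly on the nonempty closed sets.

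For each nonempty closed $C$, let $T_C$ be the team of all $s\colon V\to\{0,\dots,l\}$ such that $s(w)=(1,\dots,l)$ implies $w\in C$. The tuple $(1,\dots,l)$ has cell $C$ in $T_C$. Indeed, for $w\in C$, the assignment that sends $w$ to $(1,\dots,l)$ and all other variables to $0$ belongs to $T_C$.

We check that $T_C$ satisfies every exact atom $u\lin_0v$ of $\Sigma$. Given $s\in T_C$, define $s'$ by $s'(v)=s(u)$ and by the value $0$ outside $v$. If $s'(w)=(1,\dots,l)$, then $w=v_{i_1}\dots v_{i_l}$ for some distinct indices, and $s(u_{i_1}\dots u_{i_l})=(1,\dots,l)$. Hence $u_{i_1}\dots u_{i_l}\in C$, and $w\in C$ because $C$ is closed. Thus $s'\in T_C$, as required.

Let $T$ be the disjoint union of the teams $T_C$. It satisfies the exact atoms of $\Sigma$, so its $l$-cells are exactly the nonempty closed sets. It contains a constant assignment, so $W_j$ is a cell for every $j$. For each $j\ne l$, extend $\mu$ by giving weight $1$ to all $j$-cells other than $W_j$. By (F2), we can choose $\mu(W_j)>0$ so large that $\sum_C\mu(C)f_\tau(C)\le0$ for every non-exact $j$-ary $\tau\in\Sigma$, where $C$ ranges over the $j$-cells. For exact $\tau\in\Sigma$, this sum is $0$ by (F3).

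Apply Theorem~\ref{thm:real} to $T$ and $\mu$. By (F1), the resulting team satisfies $\Sigma$ and does not satisfy $\sigma$.
\qed\end{proof}

\begin{theorem}[Completeness]\label{thm:compl}
Let $\Sigma\cup\{x\lin_py\}$ be a finite set of local approximate inclusion atoms of arbitrary arities, and let $l=|x|$. If $\Sigma\models x\lin_py$, then $x\lin_py$ has a certificate from $\Sigma_l$. Hence $\Sigma\vdash x\lin_py$ using $L1$, $L2$ and one application of $L3$.
\end{theorem}

\begin{proof}
Take $\lambda$ from Theorem~\ref{thm:sep}(iii). Let $E=\Sigma_l$ and $\kappa_e=\sum_\pi\lambda_{e\pi}$, where $e\pi$ is $e$ with both sides permuted by $\pi$. Then (iii) says that $|P(c)|\le g(c)$ for all $c\in\{0,1\}^{W_l}$.

Fix a pattern $P$ and let $c\in Q_P$. For $0\le t<1$, let $c_t$ be the indicator function of $\{w\mid c(w)>t\}$. Then $P\subseteq P(c_t)$. Integrating each term of $g$ separately, we obtain
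\[
g(c)=\int_0^1g(c_t)\,dt\ge|P|.
\]
The expression $b_\phi\cdot c$ is affine in each of $\phi$ and $c$, and both range over boxes with rational endpoints. By the minimax theorem,
\[
\max_\phi\min_{c\in Q_P}b_\phi\cdot c=\min_{c\in Q_P}\max_\phi b_\phi\cdot c=\min_{c\in Q_P}g(c)\ge|P|.
\]
The left side is the value of a linear program with rational data, so it is attained by a rational $\phi$. This flow covers $P$.
\qed\end{proof}

Rule $L3$ has unboundedly many premises, and this cannot be avoided. Following \cite{casanova}, a proof system is \emph{$k$-ary} if each rule instance infers an atom from at most $k$ atoms that imply it.

\begin{proposition}
For no $k$ is there a complete $k$-ary proof system for local approximate inclusion atoms.
\end{proposition}

\begin{proof}
Let $n>\max\{k,2\}$ and $q=\frac1{2n}$. Let $\Sigma$ consist of the unary atoms $x_i\lin_qx_{i+1}$, with indices modulo $n$. If $T\models\Sigma$, then $|T[x_1]|\ge(1-q)^{n-1}|T[x_2]|\ge\frac12|T[x_2]|$. Hence
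\[
|T[x_1]\setminus T[x_3]|\le q|T[x_1]|+q|T[x_2]|\le\tfrac12|T[x_1]|,
\]
so $\Sigma\models x_1\lin_{1/2}x_3$. Let $\Gamma\supseteq\Sigma$ consist of all atoms $u\lin_pu$, all atoms $u\lin_1v$, and all $x_i\lin_px_{i+1}$ with $p\ge q$. As $x_1\lin_{1/2}x_3$ is not in $\Gamma$, it suffices to show that $\Gamma$ contains every consequence of at most $k$ of its members.

Any $k$ members follow from a set $\Sigma'$ obtained by deleting one atom of $\Sigma$. By symmetry, let this be $x_n\lin_qx_1$. Let $\sigma=(u\lin_pv)\notin\Gamma$, so that $u\ne v$ and $p<1$. If $\sigma$ has arity $l\ge2$, then $\Sigma'_l=\emptyset$ and $f_\sigma(\{u\})=1-p>0$, so $\Sigma'\not\models\sigma$ by Theorem~\ref{thm:sep}.

If $\sigma$ is unary, take disjoint sets $B_1,\dots,B_{n+1}$ with $|B_i|=K^i$, for an integer $K\ge2n-1$. Put $D[x_i]=B_i\cup B_{i+1}$ for $i\in[n]$, and give every other variable its own new singleton. For $i<n$, the error from $x_i$ to $x_{i+1}$ is $\frac1{K+1}\le q$. For all other pairs of distinct variables, it is at least $\frac K{K+1}$. Thus $D\models\Sigma'$, and $\sigma$ fails either for $K=2n-1$ or for large $K$. Again $\Sigma'\not\models\sigma$.
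\qed\end{proof}

We turn to the decision problem. Although $W_l$ has exponentially many subsets even for $l=1$, the number of patterns is bounded in terms of $l$ alone.

\begin{theorem}[Complexity for fixed arity]\label{thm:ptime}
Fix $l$. Given a finite set $\Sigma$ of local approximate inclusion atoms of arbitrary arities and $x,y\in W_l$, there is a least $p$ with $\Sigma\models x\lin_py$. This $p$ and a derivation can be computed in polynomial time. In particular, implication with conclusions of arity $l$ is in PTIME.
\end{theorem}

\begin{proof}
We have $|W_l|\le|V|^l$ and $|\Sigma_l|\le|\Sigma|\,|V|^l$, and there are at most $2^{l!}$ patterns. Treat $p\in[0,1]$, the capacities on $\Sigma_l$ and one flow per pattern as unknowns. The balances are linear in them. Replace each term $\min\{0,b_\phi(w)\}$ in \eqref{eq:cover} by a new unknown that is at most $0$ and at most $b_\phi(w)$. This gives a linear program of polynomial size, which is feasible for $p=1$. By Lemma~\ref{lem:sound} and Theorem~\ref{thm:compl}, minimizing $p$ yields the least implied approximation and a certificate for it.
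\qed\end{proof}

For the general lower bound, we use the encoding of graph colourings by sets of density $\frac13$ from \cite[Theorem~2.1]{lukasiewicz}. That encoding needs disjointness assumptions, which our atoms cannot express. We obtain all of them approximately from the failure of the conclusion, and use permutations to address exponentially many colourings.

\begin{theorem}[Complexity]\label{thm:nexp}
For finite sets $\Sigma\cup\{\sigma\}$ of local approximate inclusion atoms with approximations written in binary, deciding whether $\Sigma\models\sigma$ is coNEXPTIME-complete. Hardness holds even if all atoms of an instance have the same arity.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:sep} and Farkas' lemma, $\Sigma\not\models\sigma$ if and only if \eqref{eq:primal} has a nonnegative solution. Normalizing the first sum to $1$ and taking a basic solution, we need at most $|\Sigma_l|+1$ sets $C$ of nonzero weight. We can guess these sets and solve the remaining linear program in exponential time.

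For hardness, we reduce the truth of dependency quantified Boolean formulae to non-implication. An instance has universal variables $\xi_1,\dots,\xi_n$, existential variables $\eta_1,\dots,\eta_m$ with sets $I_1,\dots,I_m\subseteq[n]$, and a propositional formula $\psi$. It is true if each $\eta_j$ can be chosen as a function of $(\xi_i)_{i\in I_j}$ so that $\psi$ always holds. This problem is NEXPTIME-complete \cite{peterson}. By adding existential variables that depend on all $\xi_i$, we may assume that $\psi$ is in 3CNF.

\emph{Colourings.} The standard reduction to $3$-colourability \cite{garey} gives a graph $H$ whose vertices include $\top$ and all literals, with two properties. Every assignment satisfying $\psi$ yields a proper colouring by $\mathbb Z_3$ in which $\top$ and the true literals have colour $0$ and the false literals have colour $1$. Conversely, in every proper $3$-colouring, the literals coloured like $\top$ are exactly the true literals of an assignment satisfying $\psi$.

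Let $\gamma_i$ be the transposition of $2i-1$ and $2i$, and let $G\cong\mathbb Z_2^n$ be the group generated by $\gamma_1,\dots,\gamma_n$. The \emph{links} are the following triples, for $i\in[n]$:
\[
(\top,\top,i),\quad(\xi_i,\neg\xi_i,i),\quad(\xi_j,\xi_j,i)\text{ if }j\ne i,\quad(\eta_j,\eta_j,i)\text{ if }i\notin I_j.
\]
A \emph{solution} is a family $(\chi_\gamma)_{\gamma\in G}$ of proper $3$-colourings of $H$ with $\chi_\gamma(\nu)=\chi_{\gamma\gamma_i}(\nu')$ for all $\gamma\in G$ and all links $(\nu,\nu',i)$.

The instance is true if and only if there is a solution. If it is true, let $\chi_\gamma$ come from the satisfying assignment in which $\xi_i$ is true exactly when $\gamma$ moves $2i$, and the $\eta_j$ are given by the chosen functions. Conversely, a solution gives a satisfying assignment for each $\gamma$. Passing from $\gamma$ to $\gamma\gamma_i$ flips $\xi_i$, and it preserves the other $\xi_j$ and all $\eta_j$ with $i\notin I_j$. So each assignment to the universal variables occurs exactly once, and $\eta_j$ depends only on $(\xi_i)_{i\in I_j}$.

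\emph{The atoms.} A \emph{conflict} is a pair $\{(\nu,h),(\nu,h')\}$ for a vertex $\nu$ and colours $h\ne h'$, or a pair $\{(\nu,h),(\nu',h)\}$ for an edge $\nu\nu'$ and a colour $h$. List the conflicts as $\{\alpha_k,\beta_k\}$ for $0\le k<r$. Let $l=2n+r$, regard $G$ as a subgroup of $\Sym_l$, and let $\rho$ be an $r$-cycle on the last $r$ positions. Take pairwise disjoint sequences $x,y,z$ and $u_{\nu,h}$ of length $l$. Let $\Sigma$ consist of the following atoms, for all $i$, $\nu$, $h$ and $k$:
\begin{gather*}
z\lin_0z\gamma_i,\qquad u_{\nu,h}\lin_0z,\qquad z\lin_{2/3}u_{\nu,h},\\
u_{\nu,h}\gamma_i\lin_0u_{\nu',h}\quad\text{for each link }(\nu,\nu',i),\\
u_{\alpha_k}\rho^k\lin_0x,\qquad u_{\beta_k}\rho^k\lin_0y,\qquad x\lin_{1-1/r}z.
\end{gather*}
Let $\sigma$ be $x\lin_{1-\varepsilon}y$ with $\varepsilon=2^{-n-1}r^{-2}$. The construction takes polynomial time.

\emph{From a solution to a counterexample.} Let $\Sym_l$ act on $\Omega=\mathbb Z_3\times\Sym_l$ by right multiplication in the second component. Put
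\begin{gather*}
D[z]=\mathbb Z_3\times G,\qquad D[u_{\nu,h}]=\{(t,\gamma)\in D[z]\mid\chi_\gamma(\nu)+t=h\},\\
D[x]=\bigcup_kD[u_{\alpha_k}]\rho^k,\qquad D[y]=\bigcup_kD[u_{\beta_k}]\rho^k.
\end{gather*}
Extend $D$ to the permutations of these sequences by $D[w\pi]=D[w]\pi$, and let all remaining sets be empty. The exact atoms hold by construction. Each $D[u_{\nu,h}]$ has $|G|$ elements, which is a third of $D[z]$. The cosets $G\rho^k$ are distinct, so $|D[x]|=r|G|$ and $|D[x]\cap D[z]|=|G|$. Hence $D\models\Sigma_l$. As the colourings are proper, $D[u_{\alpha_k}]\cap D[u_{\beta_k}]=\emptyset$ for all $k$, and therefore $D[x]\cap D[y]=\emptyset$. So $\sigma$ fails in $D$, and $\Sigma\not\models\sigma$ by Theorem~\ref{thm:sep}.

\emph{From a counterexample to a solution.} Let $T\models\Sigma$ and $T\not\models\sigma$. Write $Z=T[z]$ and $U_{\nu,h}=T[u_{\nu,h}]$. The failure of $\sigma$ and the last atom of $\Sigma$ give $|T[x]\cap T[y]|<\varepsilon|T[x]|\le\varepsilon r|Z|$. Since $(U_{\alpha_k}\cap U_{\beta_k})\rho^k\subseteq T[x]\cap T[y]$, we obtain
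\[
\Delta:=\sum_k|U_{\alpha_k}\cap U_{\beta_k}|<\varepsilon r^2|Z|.
\]
For each $\nu$, the three sets $U_{\nu,h}\subseteq Z$ have size at least $|Z|/3$. So the number of tuples of $Z$ outside all three is at most the sum of the sizes of their pairwise intersections.

Call $a\in Z$ \emph{bad} if it lies in some $U_{\alpha_k}\cap U_{\beta_k}$, or if for some $\nu$ it lies in no $U_{\nu,h}$. There are at most $2\Delta<2^{-n}|Z|$ bad tuples. The set $Z$ is $G$-invariant and has at least $2^{-n}|Z|$ orbits, so some orbit $aG$ contains no bad tuple. Let $\chi_\gamma(\nu)$ be the unique $h$ with $a\gamma\in U_{\nu,h}$. These colourings are proper, and the atoms for the links make them a solution.
\qed\end{proof}

\section{Local approximate inclusion with dependence atoms}

The dependence atom $\dep uv$, or functional dependency, holds in $T$ if any two assignments that agree on the sequence $u$ agree on $v$. We require $u$ to be nonempty, so that these atoms are preserved by disjoint unions.

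Implication for dependence and inclusion atoms over finite teams is undecidable \cite{chandra,mitchell}, so we restrict the inclusion atoms to be unary. We use the following result of \cite{ckv}. For dependence atoms and exact unary inclusion atoms, implication over finite teams is in PTIME, and it is completely axiomatized by Armstrong's rules, reflexivity and transitivity of inclusion, and the cycle rules given there. We call this system $\mathit{CKV}$.

\begin{definition}
The rule $L3^+$ is $L3$ for unary atoms, with additional premises $\dep vw$ for single variables $v,w$. Each of these has a rational weight $\zeta_{vw}\ge0$, which for every flow $\phi$ is added to $b_\phi(w)$ and subtracted from $b_\phi(v)$.
\end{definition}

The new premises add the terms $\zeta_{vw}(c(w)-c(v))$ to $g(c)$. Since $\dep vw$ implies $|T[w]|\le|T[v]|$, the proof of Lemma~\ref{lem:sound} shows that $L3^+$ is sound.

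\begin{theorem}[Completeness and complexity]
Let $\Sigma\cup\{\sigma\}$ be a finite set of unary local approximate inclusion atoms and dependence atoms with nonempty left-hand sides. If $\Sigma\models\sigma$, then $\Sigma\vdash\sigma$ using $\mathit{CKV}$ and $L3^+$. Deciding whether $\Sigma\models\sigma$ is in PTIME.
\end{theorem}

\begin{proof}
Let $\Sigma_0$ consist of the dependence atoms and the exact atoms of $\Sigma$. A model of $\Sigma_0$ becomes a model of $\Sigma$ when we add enough constant assignments with new values. This preserves the failure of any dependence atom. So if $\sigma$ is a dependence atom, then $\Sigma\models\sigma$ if and only if $\Sigma_0\models\sigma$, and \cite{ckv} applies.

Now let $\sigma$ be an inclusion atom. For variables $v,w$, write $v\succeq w$ if $\Sigma_0\models\dep vw$. We show that if $\Sigma\models\sigma$, then one application of $L3^+$ yields $\sigma$ from the inclusion atoms of $\Sigma$ and the atoms $\dep vw$ with $v\succeq w$. This suffices: the latter atoms are derivable in $\mathit{CKV}$ and computable in polynomial time, and we can search for the certificate as in Theorem~\ref{thm:ptime}.

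Suppose that there is no such certificate. The new terms of $g$ are linear, so the proof of Theorem~\ref{thm:compl} applies to them. It shows that condition (iii) of Theorem~\ref{thm:sep} fails even when the functions $c(w)-c(v)$ for $v\succeq w$ are allowed alongside the $f_\tau$. Farkas' lemma gives weights $\mu(C)$, which we scale to integers. Taking $\mu(C)$ elements with cell $C$, we get a $1$-diagram $D$ that satisfies the inclusion atoms of $\Sigma$ and violates $\sigma$. Its size vector $(|D[v]|)_{v\in V}$ lies in the cone
\[
\mathcal M=\{r\in\mathbb R_{\ge0}^V\mid r_v\ge r_w\text{ whenever }v\succeq w\}.
\]

We first move this vector into the relative interior of $\mathcal M$. If $v\succeq w$ and $w\not\succeq v$, then some model $T$ of $\Sigma_0$ violates $\dep wv$, and hence has $|T[v]|>|T[w]|$. Take the disjoint union of one such team for each such pair, and add constant assignments to get a nonempty model of $\Sigma$. The disjoint union of its $1$-diagram with sufficiently many copies of $D$ still violates $\sigma$. We replace $D$ by this diagram. All its sizes are positive, and $|D[v]|>|D[w]|$ for all pairs as above.

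Let $\mathcal K\subseteq\mathcal M$ be the convex cone generated by the size vectors of the teams that satisfy all dependence atoms implied by $\Sigma_0$. We claim that $\mathcal K$ is dense in $\mathcal M$. By decomposition into level sets, $\mathcal M$ is generated by its $\{0,1\}$-vectors. Let $r$ be one of them, with zero set $F$. For $k\ge1$, define a team $\{s_t\mid t\in[k]^F\}$ by letting $s_t(v)$ be the restriction of $t$ to $\{d\in F\mid d\not\succeq v\}$.

Two assignments $s_t$ and $s_{t'}$ agree on $v$ if and only if $d\succeq v$ for all $d$ with $t_d\ne t'_d$. By transitivity of dependence, the team therefore satisfies every dependence atom implied by $\Sigma_0$. A variable $v\notin F$ takes $k^{|F|}$ values, since no $d\in F$ has $d\succeq v$. A variable in $F$ takes at most $k^{|F|-1}$ values. After division by $k^{|F|}$, the size vectors tend to $r$, which proves the claim.

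A convex set contains the relative interior of its closure, so the size vector of $D$ lies in $\mathcal K$. Being rational, it is a nonnegative rational combination of the generators. A disjoint union thus gives a team $T$ that satisfies the dependence atoms of $\Sigma$ and has $|T[v]|=N|D[v]|$ for all $v$, for some positive integer $N$. Rename the values in each column separately so that $T[v]=D[v]\times[N]$. This preserves dependence atoms, and $T$ now satisfies the same unary inclusion atoms as $D$. Hence $\Sigma\not\models\sigma$.
\qed\end{proof}

\section{Transitive approximate inclusion}

We return to the question in \cite{haggblom} of whether another local definition keeps more of the usual rules. Consider definitions that, in each arity, depend only on the proportions between $|T[x]\setminus T[y]|$, $|T[x]\cap T[y]|$ and $|T[y]\setminus T[x]|$.

Apply Theorem~\ref{thm:real} to the team whose two assignments send $x_1x_2y_1y_2$ to $(1,2,3,4)$ and $(5,6,5,6)$. It shows that the proportions for $(x_1x_2,y_1y_2)$ and for $(x_1,y_1)$ can be any two positive rational triples. So projection is unsound for any approximation that accepts some such triple in arity two and rejects some such triple in arity one. Transitivity, on the other hand, can be recovered.

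\begin{definition}
For $x,y\in W_l$ and $p\in[0,1]\cap\mathbb Q$, let $T\models x\tin_py$ if and only if $|T[x]\setminus T[y]|\le p\,|T[x]\cup T[y]|$. The rules for these \emph{transitive approximate inclusion atoms} are $L1$ and $L2$, with $\tin$ for $\lin$, and $T1$--$T3$.
\begin{enumerate}[align=left]
\item[$(T1)$] $x\tin_0x$ and $x\tin_1y$.
\item[$(T2)$] If $x\tin_pz$ and $z\tin_qy$, then $x\tin_{p+q-pq}y$.
\item[$(T3)$] If $x\tin_py$ and $p\le q$, then $x\tin_qy$.
\end{enumerate}
\end{definition}

\begin{lemma}[Soundness]
The rules $L1$, $L2$ and $T1$--$T3$ are sound for transitive approximate inclusion atoms.
\end{lemma}

\begin{proof}
Only $T2$ needs an argument. Write $X,Y,Z$ for $T[x],T[y],T[z]$. The premises say that $(1-p)|X\cup Z|\le|Z|$ and $(1-q)|Z\cup Y|\le|Y|$. If $Z=\emptyset$, then $p=1$ or $X=\emptyset$, and the conclusion holds. Otherwise, we use
\[
|X\cup Y|\,|Z|\le\bigl(|Z\cup Y|+|X\setminus Z|\bigr)|Z|\le|Z\cup Y|\,|X\cup Z|.
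\]
Multiplying by $(1-p)(1-q)/|Z|$ gives $(1-p)(1-q)|X\cup Y|\le|Y|$, which is the conclusion.
\qed\end{proof}

\begin{theorem}[Completeness]
Fix a linear order on $V$. Let $\Sigma\cup\{x\tin_py\}$ be a finite set of transitive approximate inclusion atoms of arbitrary arities, all of whose sides are increasing sequences. If $\Sigma\models x\tin_py$, then $\Sigma\vdash x\tin_py$ using $L1$, $L2$ and $T1$--$T3$.
\end{theorem}

\begin{proof}
For $\tau=(u\tin_qv)$, the function
\[
f_\tau(C)=\sum_\pi\bigl((1-q)\,c(u\pi)(1-c(v\pi))-q\,c(v\pi)\bigr)
\]
has properties (F1)--(F3). Exact atoms have the same meaning as before, and the proof of Theorem~\ref{thm:sep} uses nothing else about $f_\tau$. So that theorem holds for $\tin$. Suppose that $\Sigma\not\vdash x\tin_py$, and let $l=|x|$. It suffices to give a counterexample $l$-diagram. We use nested sets, as in the unary proof in \cite{haggblom}.

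Each atom of $\Sigma_l$ is a permutation of an atom $u\tin_qv$ of $\Sigma_l$ with increasing sides. View the latter as an edge from $u$ to $v$ of weight $1-q$. For increasing $w\in W_l$, let $\delta(w)$ be the largest product of weights along a path from $x$ to $w$, or $0$ if there is no path. Then $\delta(x)=1$, and $\delta(v)\ge(1-q)\delta(u)$ for each edge. By $T1$--$T3$, we have $\delta(y)<1-p$.

Let $n$ be a common denominator of the numbers $\delta(w)$. On $\Omega=[n]\times\Sym_l$, put $D[w\pi]=[n\delta(w)]\times\{\pi\}$ for increasing $w$. For increasing $u$ and $v$, we have $D\models u\tin_qv$ if and only if $\delta(v)\ge(1-q)\max\{\delta(u),\delta(v)\}$. Hence $D$ satisfies $\Sigma_l$ and violates $x\tin_py$.
\qed\end{proof}

The order assumption cannot simply be dropped, since $x_1x_2\tin_{1/2}x_2x_1$ is valid but not derivable.

\section{Conclusion and future work}

Local approximate inclusion atoms have a complete proof system in all arities, despite the failure of transitivity and projection. Their implication problem is in PTIME for each fixed arity of the conclusion and is coNEXPTIME-complete in general. Three questions are not addressed here.

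Theorem~\ref{thm:real} controls proportions within each arity, but not the scaling factors $N_j$. Our method therefore does not cover atoms that compare different arities. These include the ratio atoms of \cite{haggblom}, the normalization by $|T[xy]|$ also suggested there, and atoms with repeated variables.

The lower bound in Theorem~\ref{thm:nexp} uses an approximation that is exponentially close to $1$. We do not know the complexity when the approximations come from a fixed finite set and the arities are unbounded.

Finally, we have excluded constancy atoms, that is, dependence atoms with an empty left-hand side. They bound the absolute size of a projection and are not preserved by disjoint unions, so they call for a different construction of counterexample teams.

\end{document}
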